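\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{microtype}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\RR}{\mathrm{RR}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Power and limitations of Gaussian elimination under label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

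\begin{abstract}
Abbe and Sandon separated SGD from noisy GD and from statistical query (SQ) algorithms by having SGD emulate Gaussian elimination. This paper asks how much of that advantage survives label noise. We extend the SQ model with {\it rank queries}: the learner maps examples to vectors over any field, by any feature map, and receives the subspace that best explains them after discarding outliers. One such query learns parities, or decodes Reed--Solomon codes. For binary labels and any fixed input distribution we prove the following.

(1) {\it With label noise, rank queries are no stronger than statistical queries.} At any constant noise rate, a rank query can be answered with polynomially many statistical queries. The bound does not depend on the field, the feature map or its dimension.

(2) {\it The Blum--Kalai--Wasserman separation is optimal for elimination and collisions combined.} If the learner may also merge colliding examples, then a function distribution that it learns with budget $M$ at noise rate $\eta$ has cross-predictability at least $M^{-O(1/\eta+\log\log M)}$. In particular, noisy parities need a budget of $2^{\Omega(\min(\eta n,\,n/\log n))}$, which matches the best known algorithms at every noise rate $\eta\le1/4$.

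The main tool is a stability theorem for integer polymatroids under pseudorandom reweighting. The corresponding question for unrestricted poly-time algorithms remains open.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\subsection{Context and this paper}

Abbe and Sandon \cite{AS} showed that poly-size neural nets trained by SGD can learn every efficiently learnable function distribution, while noisy GD fails on every distribution of low cross-predictability. The witness that separates the two is the class of parities, on which SGD emulates Gaussian elimination. Their arithmetic example is also solved by linear equations. The same pattern holds for SQ algorithms \cite{kearns} in general: the efficient learners known to beat them by an exponential factor are algebraic.

It is widely believed that this exception disappears when the labels are noisy, and the belief is a main reason why SQ lower bounds are accepted as evidence of hardness. It cannot be checked inside the SQ model, where parities are equally hard with and without noise. It is also false as a blanket statement. The Berlekamp--Welch decoder \cite{WB} is Gaussian elimination applied after a feature map. It tolerates a constant fraction of wrong labels, and over a large label alphabet it solves a problem that is exponentially hard for SQ algorithms.

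For binary labels and a fixed input distribution, the largest known gap between noise-tolerant learning and SQ complexity is, to our knowledge, still that of Blum, Kalai and Wasserman (BKW) \cite{BKW}. They learn in poly-time a class of SQ complexity $n^{\Theta(\log\log n)}$. The natural route to a larger gap is to look for a binary analogue of Berlekamp--Welch, that is, a function class, a field and a feature map for which elimination tolerates noise.

(i) This paper shows that there is no such analogue. We add robust Gaussian elimination to the SQ model as a new type of query, and prove that under label noise it can be simulated by statistical queries with polynomial overhead. No assumption is made on the function class.

(ii) We then add the collision step of BKW as well. The overhead becomes $n^{O(\log\log n)}$, so their separation is the largest that can be obtained by combining these two operations with statistical queries.

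(iii) In the resulting model, parities are easy without noise, and their complexity with noise is determined unconditionally. For constant noise it is $2^{\Theta(n/\log n)}$.

These results concern a model of computation. We do not settle the question for all poly-time algorithms; a negative answer there would prove that learning parities with noise is hard, and hence that $\mathrm P\ne\mathrm{NP}$. Section \ref{beyond} lists what the model leaves out.

\subsection{Problem formulation and learning objective}

We use the average-case setting of \cite{AS}, with noise added to the labels.
\begin{itemize}
\item $\X$ is a finite set with a known distribution $P_\X$, and $\langle f,g\rangle=\E_{X\sim P_\X}f(X)g(X)$.
\item For $f:\X\to[-1,1]$, $P_f$ is the law of an example $(X,Y)\in\X\times\{\pm1\}$ with $X\sim P_\X$ and $\E[Y|X]=f(X)$. Following \cite{AS}, we call $P_0$ the {\it junk} distribution.
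\item A target $F:\X\to\{\pm1\}$ is drawn from $P_\F$, and each label is flipped independently with probability $\eta\in(0,1/2)$. The examples then have law $P_{\beta F}$, where $\beta=1-2\eta$.
\item The learner outputs $\hat F$. Its accuracy is $\pp\{\hat F(X)=F(X)\}$, over $X$, $F$ and its own randomness. It {\it weakly learns} if the accuracy is $1/2+\Omega(1)$.
\end{itemize}
We write $P\varphi$ for the expectation of $\varphi$ under $P$. A statistical query of tolerance $\tau$ returns $P\varphi$ up to an error $\tau$, for a chosen $\varphi$ valued in $[-1,1]$. The cross-predictability \cite{AS} is
\[
\CP=\E_{F,F'\sim P_\F}\langle F,F'\rangle^2 ,
\]
with $F,F'$ independent. It equals $2^{-n}$ for parities on $n$ uniform bits.

\subsection{Informal results: robust rank, junk labels and collisions}

An algebraic learner turns each example $z$ into a vector $\Phi(z)$ and looks for a subspace $V$ that contains most of these vectors. We measure the best trade-off between dimension and outliers by the {\it robust rank} at scale $m$,
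\[
\RR_m(P)=\min_V\big\{\dim V+m\,P\{\Phi(z)\notin V\}\big\}.
\]
This is the usual bound on the rank of $m$ examples: the rank of the clean ones plus the expected number of errors.

{\bf Example.} For noiseless parities take $\Phi(x,y)=(x,y)\in\mF_2^{n+1}$ and $m=4n$. The minimizer is the hyperplane $y=s\cdot x$, which reveals the secret $s$.

Our main estimate is that, for every field and every $\Phi$,
\begin{align}
\E_F\,\big|\RR_m(P_{\beta F})-\RR_m(P_0)\big|\le 16\,m^2\,\CP^{\eta/8}. \label{informal}
\end{align}
So when $\CP$ is super-polynomially small, noisy labels and junk labels have nearly the same robust rank. At most scales they also have exactly the same minimizing subspace. The exponent in \eqref{informal} has to vanish with $\eta$, as the example shows, and its linear dependence on $\eta$ is optimal up to a factor $\log(1/\eta)$.

Collisions help only a little. Each time the number of merged examples doubles, the correlations available to the learner grow by at most a polynomial factor. Noise limits the number of doublings to $O(\log\log m)$.

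\section{Results}

\subsection{Definitions and models}

\begin{definition}
A rank function on a finite set $\Z$ is a map $r$ from the subsets of $\Z$ to the integers such that $r(\emptyset)=0$, $r(A)\le r(B)$ for $A\subseteq B$, and
\[
r(A\cup B)+r(A\cap B)\le r(A)+r(B).
\]
The closure of $A$ is $\cl(A)=\{z:r(A\cup\{z\})=r(A)\}$, and $A$ is closed if $\cl(A)=A$.
\end{definition}
The set $\cl(A)$ is closed and has the same rank as $A$. The main example assigns to each $z$ any finite set $\Phi(z)$ of vectors over any field, and lets $r(A)$ be the dimension spanned by $\bigcup_{z\in A}\Phi(z)$. A closed set is then described by its span. Other examples are the length of a generated submodule of $(\mathbb Z/q\mathbb Z)^d$ and the transcendence degree.

\begin{definition}
For a distribution $P$ on $\Z$ and a scale $m>0$, let
\[
\cost_P(A)=r(A)+mP(\Z\setminus A),\qquad \RR_m(P)=\min_{A\subseteq\Z}\cost_P(A).
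\]
\end{definition}
Taking the closure does not increase the cost, so there is always a closed minimizer.

The BKW algorithm repeatedly pairs up examples whose inputs collide and multiplies their labels. We allow any rule for pairing.

\begin{definition}\label{source}
A source of weight $w$ and budget $M$ is a rooted binary tree with $w$ leaves, together with a distribution $\mu_v$ for each node $v$ on the assignments of inputs to the leaves below $v$, such that:
\begin{enumerate}
\item $\mu_v=P_\X$ if $v$ is a leaf;
\item $\mu_v\le M\,\mu_{v'}\otimes\mu_{v''}$ if $v$ has children $v',v''$;
\item if $u$ is a descendant of $v$, the marginal of $\mu_v$ on the leaves below $u$ is at most $M\mu_u$.
\end{enumerate}
Let $\mu$ be the distribution at the root. For $f:\X\to[-1,1]$, $P_f^\mu$ is the law of $((X_1,\dots,X_w),Y)$, where $(X_1,\dots,X_w)\sim\mu$ and $Y\in\{\pm1\}$ has conditional mean $f(X_1)\cdots f(X_w)$.
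\end{definition}
Thus $Y$ is the product of the $w$ noisy labels. Condition 2 allows conditioning two independent items on any event of probability at least $1/M$. Condition 3 reflects the fact that a list of size $M$ contains no items from a much rarer set. A source of weight one gives the original examples.

\begin{definition}
A rank query of budget $M\ge3$ consists of a source of budget $M$ and any weight $w$, a rank function on $\Z=\X^w\times\{\pm1\}$, and a scale $m\in[1,M]$. When the examples have law $P_f$, a valid answer is a closed set $A$ and a number $v$ such that, for $P=P_f^\mu$,
\[
\cost_P(A)\le\RR_m(P)+1/M,\qquad |v-\RR_m(P)|\le1/M.
\]
An exact answer is a closed minimizer together with $\RR_m(P)$.
\end{definition}
A learner chooses its queries adaptively, has unlimited computation, and must succeed for all valid answers. The model contains the SQ model. Indeed, for $E\subseteq\Z$ let $r(A)=1$ if $A$ meets $E$ and $r(A)=0$ otherwise; then $\RR_1(P)=P(E)$. Real-valued queries follow by binary expansion.

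\subsection{Positive results}

Rank queries on the original examples are an efficient primitive.

\begin{theorem}\label{implement}
Consider a rank query of weight one and budget $M$, and let $\hat P$ be the empirical distribution of $N\ge CM^4(M+\ln(1/\delta))$ examples, with $C$ an absolute constant. With probability at least $1-\delta$, every exact answer for $\hat P$ is valid. One such answer, with the set given by a list of generators, can be computed in time polynomial in $N$ given an oracle for $r$.
\end{theorem}

The model also reproduces the known algorithms for noisy parities.

\begin{theorem}\label{upper}
For $0<\eta\le1/4$, a parity on $n$ uniform bits with noise rate $\eta$ can be identified exactly
\begin{enumerate}
\item[(a)] by one query of weight one and budget $O(n)\cdot2^{O(\eta\log(1/\eta)n)}$;
\item[(b)] by $n$ queries of budget $2^{O(n/\log n)}$.
\end{enumerate}
\end{theorem}
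Part (b) is the BKW algorithm. Part (a) is within a factor $\log(1/\eta)$ of the exponent of Prange's algorithm \cite{prange}. Section \ref{rs} shows that a single query also decodes Reed--Solomon codes.

\subsection{Negative results}

\subsubsection{Stability of the robust rank}

The main theorem does not refer to labels.

\begin{theorem}\label{stability}
Let $r$ be a rank function on $\Z$, $m\ge1$ and $0<a\le1\le L$. Let $Q$ be a distribution on $\Z$ and $A_Q$ a minimizer of $\cost_Q$. Let $P$ be a random distribution on $\Z$, taking finitely many values, such that $aQ\le P\le LQ$. Define
\begin{align*}
\kappa&=\max_{\varphi:\Z\to[-1,1]}\E|P\varphi-Q\varphi|,\\
\err(P)&=\max\big\{|\RR_m(P)-\RR_m(Q)|,\ \cost_P(A_Q)-\RR_m(P)\big\}.
\end{align*}
Then
\[
\E\,\err(P)\le 8Lm^2\,\kappa^{\,a/(2\ln(eL))}.
\]
\end{theorem}
In words, if no fixed average distinguishes $P$ from $Q$, then the exact answer for $Q$ is a good answer for $P$. Both bounds on $P/Q$ are needed. Noiseless parities violate the lower one and Reed--Solomon codes violate the upper one.

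\subsubsection{Simulation by statistical queries}

\begin{theorem}\label{simulation}
Suppose the examples have law $P_f$ for an unknown $f:\X\to[-\beta,\beta]$. Any rank query of budget $M$ can be answered validly, with probability at least $1-\delta$, using at most $K\ln(e/\delta)$ statistical queries to $P_f$ of tolerance $1/K$. Here, for an absolute constant $C$,
\[
K=(M/\eta)^{C\ln(e/\eta)/\eta}\quad\text{for weight one},\qquad
K=(M/\eta)^{C\ln(e/\eta)/\eta}\,M^{C\ln\ln M}\quad\text{in general}.
\]
\end{theorem}

\begin{remark}
The theorem covers any noise under which both labels have probability at least $\eta$ at every input. It works query by query, so it transfers every SQ lower bound for a fixed input distribution, whether for weak learning, strong learning or testing. It bounds the number and the tolerance of the statistical queries, and says nothing about the time needed to find them.
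\end{remark}

\subsubsection{Low cross-predictability}

\begin{theorem}\label{lower}
For every learner that makes $T\ge1$ rank queries of budget $M$ at noise rate $\eta$, there are valid answers under which
\[
\pp\{\hat F(X)=F(X)\}\le\frac12+17\,T\,M^{6+2\eta\ln\ln M}\,\CP^{\eta/8}.
\]
If all queries have weight one, the power of $M$ can be replaced by $M^3$.
\end{theorem}

Thus, for constant $\eta$ and polynomial $T$ and $M$, weak learning requires $\CP\ge n^{-O(1)}$ without collisions and $\CP\ge n^{-O(\log\log n)}$ with them. For $\eta\le1/4$, Theorem \ref{upper}(b) shows that parities on $\log n\log\log n$ bits attain the second bound.

The next two statements involve no oracle. The first shows that the lower bound does not come from adversarial answers: the subspace computed from actual noisy examples is the junk subspace.

\begin{corollary}\label{empirical}
Fix a rank function on $\X\times\{\pm1\}$, $m_0\ge1$ and $M\ge3m_0$. Draw the scale $m$ uniformly from $[m_0,2m_0]$, and let $A_\star$ be a closed minimizer for $P_0$. Let $\hat A$ be a closed minimizer for the empirical distribution of $N$ examples from $P_{\beta F}$, with $N$ as in Theorem \ref{implement}. Then
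\[
\pp\{\hat A\ne A_\star\}\le\delta+32m_0/M+16M^3\CP^{\eta/8}.
\]
\end{corollary}

The second concerns interpolation decoders at their own sample size. Such a decoder is analyzed by showing that the clean rank plus the number of errors is smaller than the rank of unstructured data. For binary labels and small $\CP$, this cannot hold by more than a negligible margin.

\begin{corollary}\label{interpolation}
Let $\Phi$ map $\X\times\{\pm1\}$ to a vector space over any field, and let $Z_1,\dots,Z_N$ be independent junk examples. Then
\[
\E_F\dim\spn\{\Phi(x,F(x)):x\in\X\}+\eta N\ \ge\ \E\dim\spn\{\Phi(Z_1),\dots,\Phi(Z_N)\}-16N^2\CP^{\eta/8}.
\]
\end{corollary}

\subsection{Proof techniques: fractional bases and a maximum principle}

Here is the intuition for why binary labels matter. To absorb a fraction $\eta$ of errors, the graph of a target must have rank at most $(1-\eta)D$, where $D$ is the total rank. If this loss recurs each time we intersect with a new graph, then the intersection of $j$ graphs has rank $(1-\eta)^jD$. But it still has measure about $2^{-j}$. Ranks are integers, so the process must break down when $j$ reaches $\eta^{-1}\ln D$, on a set whose measure is still inverse-polynomial. Over a large alphabet two graphs barely intersect, and there is no obstruction.

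The proof works on the dual side. A lower bound on $\RR_m(Q)$ is certified by a fractional basis $x\le mQ$, and we need $xP/Q$ to be nearly a fractional basis too. There are two cases.
\begin{itemize}
\item The point $x$ is so deep inside the base polytope that every reweighting by factors in $[a,L]$ stays inside, as long as the total mass is preserved. Then only the total mass matters, and this is a single average.
\item Some such reweighting reaches a face. On that face the rank function splits into two smaller ones, and we use induction.
\end{itemize}
Moving to a face concentrates the measure, which makes later averages harder to control. A potential function shows that the drop in rank pays for this. We apply the dichotomy at a point where the desired inequality is worst, which avoids tracking a sequence of moves.

\section{Related literature}

\subsection{Statistical queries and noise}
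Kearns \cite{kearns} showed that SQ algorithms tolerate label noise and asked about the converse. BKW \cite{BKW} gave the separation recalled above, and noisy parities remain the standard example; see \cite{tenCate} for a recent account. Feldman \cite{feldman17} obtained an exponential separation for distribution-independent learning. There the hard input distribution depends on the target, which is excluded here as it is in \cite{AS}. Averages over tuples of independent examples are compared with ordinary queries in \cite{BKW,FG}. Lemma \ref{collide} is a bound of this kind for tuples built by merging.

The passage from a distinguishing bound to a simulation, by minimax and gradient steps, is taken from \cite{feldman12,feldman17,TTV}. The comparison with junk labels and inequality \eqref{cpbound} are from \cite{AS}, and descend from \cite{BFJKMR}.

\subsection{Gradient descent}
The universality theorem of \cite{AS} was refined in \cite{AKMSS}, which relates mini-batch SGD to either PAC or SQ learning depending on the precision. Barzilai and Shamir \cite{BS} discuss further ways in which SQ bounds can misjudge SGD. Our results concern the algebraic source of the gap between the two regimes.

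\subsection{Algebraic algorithms}
Elimination after a feature map underlies \cite{WB,sudan,pellikaan,AG}, as well as the Reed--Muller decoders of \cite{ASW,SSV}, from which we take the features in Theorem \ref{upper}(a). Algebraic decoding also gives the counterexamples to low-degree conjectures in \cite{HW,BHJK}, which lie outside the setting of i.i.d.\ examples with binary labels. Finding a subspace that holds more than its share of the data is the robust subspace recovery problem \cite{HM}. Our minimizers form the principal partition of $r$ \cite{fujishige}.

For noisy parities, unconditional lower bounds are known against linear tests (see \cite{CRR}) and against bounded memory \cite{GKLR}. We know of no earlier bound that allows arbitrary feature maps over arbitrary fields.

\subsection{Sampling in matroids}
Karger \cite{karger} showed that independent sampling approximately preserves base packings in matroids. Theorem \ref{stability} is a statement of this type for reweightings that only fool fixed averages. Its proof is close in spirit to density-restoring partitions \cite{GPW} and to stochastic localization \cite{eldan}, which also decompose a measure into well-spread pieces.

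\section{Some challenging functions}

\subsection{Parities and monomials}

\begin{corollary}\label{lpn}
If $T\le M$ rank queries of budget $M$ weakly learn parities on $n$ uniform bits at noise rate $\eta$, then $M\ge2^{\Omega(\min(\eta n,\,n/\log n))}$.
\end{corollary}
\begin{proof}
Since $\CP=2^{-n}$, Theorem \ref{lower} gives $(O(1)+2\eta\ln\ln M)\ln M\ge\eta n(\ln2)/8$. Either $\ln M\ge n$, or $\ln\ln M\le\ln n$ and the claim follows.
\end{proof}
The two exponents are those of Prange \cite{prange} and BKW \cite{BKW}.

For random monomials of degree $k\le n/2$ we have $\CP=\binom nk^{-1}$. Without noise, one rank query learns them for every $k$. With constant noise, polynomially many queries of weight one and polynomial budget learn them if and only if $k=O(1)$. This is the threshold found in \cite{AS} for noisy GD.

\subsection{Polynomials over large fields}\label{rs}

The model does contain noise-tolerant algebra once the labels are large. Let $x$ be uniform on $\mF_q$ and let $F$ be a random polynomial of degree less than $k$, where $k\ge2$ and $q\ge20k^2$. Replace each label by a uniform wrong value with probability $\eta\le1/10$. The values of $F$ are pairwise independent, so $\kappa\le q^{-1/2}$ with respect to the uniform distribution. The problem is therefore exponentially hard for SQ algorithms when $q=2^n$.

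Take the features $x^i$ for $0\le i<2k$ and $yx^j$ for $0\le j\le k$, and the scale $m=3k$. Closed sets are common zero sets of polynomials $g_0(x)+yg_1(x)$. The graph $G$ of $F$ has cost $2k+3\eta k\le2.3k$, and the whole space has cost $3k+1$. A closed set that does not contain $G$ meets it in fewer than $2k$ points, so it costs at least $2.43k$. A closed set strictly between $G$ and the whole space has rank at least $2k+1$, and adds points above at most $k$ values of $x$, so it also costs more than $G$. Hence one query of budget $O(k)$ returns $G$.

\subsection{Beyond rank queries}\label{beyond}

Theorem \ref{stability} also applies to rank functions on $t$-tuples of independent examples with all $t$ labels kept. Against junk one takes $a=(2\eta)^t$ and $L=2^t$, and replacing one example at a time shows that $\kappa\le2^t\CP^{1/4}$. So exponential lower bounds persist for every fixed $t$. We have no useful bound when equations combine a number of labels logarithmic in $n$, other than through their product.

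Lattice reduction, which beats SQ algorithms when real labels have exponentially small noise \cite{SZB}, is not modelled. Nor is the exact rank of a sample whose size is comparable to the dimension; Corollary \ref{interpolation} only rules out the standard way of bounding it. An exponential separation between SGD and SQ algorithms on noisy binary labels, in terms of query complexity and for a fixed input distribution, would have to use something outside the model.

\section{Proofs of negative results}

\subsection{Proof of Theorem \ref{stability}}

For $x\in\mR^S$ and $A\subseteq S$, write $x(A)=\sum_{z\in A}x(z)$. Products of vectors are entrywise. For a rank function $r$ on $S$, define the base polytope and the excess by
\begin{align*}
B(r)&=\{x\in\mR^S:\ x(S)=r(S),\ x(A)\le r(A)\text{ for all }A\subseteq S\},\\
\exc_r(y)&=\max_{A\subseteq S}\,\big(y(A)-r(A)\big).
\end{align*}
Points of $B(r)$ are nonnegative because $r$ is monotone. The excess is convex and nonnegative.

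For $U\subseteq S$, let $r|U$ be the restriction of $r$ to $U$, and let $(r/U)(A)=r(A\cup U)-r(U)$ for $A\subseteq S\setminus U$. Both are rank functions. Submodularity gives $r(A)\ge r(A\cap U)+(r/U)(A\setminus U)$, and so
\begin{align}
\exc_r(y)\le\exc_{r|U}(y|_U)+\exc_{r/U}(y|_{S\setminus U}). \label{split}
\end{align}
Call $U$ {\it tight} for $x\in B(r)$ if $x(U)=r(U)$. In that case $x|_U\in B(r|U)$ and $x|_{S\setminus U}\in B(r/U)$.

Throughout this subsection, $\lambda=a/(1+\ln L)$. The first lemma says that the drop in rank pays for the concentration of the measure.

\begin{lemma}\label{numeric}
Let $0<p<u<1$, and suppose that $\alpha=u/p\le L$ and $\alpha'=(1-u)/(1-p)\ge a$. Then
\[
u\,\alpha^{1+\lambda}\le1+(1+\lambda)(\alpha-1),\qquad(1-u)\,(\alpha')^{1+\lambda}\le1+(1+\lambda)(\alpha'-1).
\]
\end{lemma}
\begin{proof}
The inequality $\ln\alpha\le\alpha-1$ is equivalent to $\ln\alpha\le(1+\ln\alpha)(1-1/\alpha)$. Since $1<\alpha\le L$ and $p\le1/\alpha$, we get
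\[
\lambda\ln\alpha\le a(1-1/\alpha)\le\alpha'(1-p)=1-u\le-\ln u .
\]
Hence $u\alpha^{1+\lambda}\le\alpha$, which implies the first claim. For the second, $1-u\le\alpha'<1$ and $\alpha'\ge\lambda$, so
\[
(1-u)(\alpha')^{1+\lambda}\le(\alpha')^2\le\alpha'-\lambda(1-\alpha')=1+(1+\lambda)(\alpha'-1).\qedhere
\]
\end{proof}

\begin{lemma}\label{key}
Let $r_0$ be a rank function on $S_0$, $D_0=r_0(S_0)$ and $b\in B(r_0)$. Let $\ell$ be a random vector in $[a,L]^{S_0}$, and let
\[
\epsilon=\max_{\varphi\in[0,1]^{S_0}}\E\Big|\sum_z b(z)\varphi(z)(\ell(z)-1)\Big|.
\]
Then for every $K>0$,
\[
\E\,\exc_{r_0}(\ell b)\le D_0K\epsilon+D_0^2LK^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Deleting the elements where $b$ vanishes changes neither side, so assume $b>0$. For $S\subseteq S_0$, a rank function $r$ on $S$ with $D=r(S)$, and $x\in B(r)$, define
\[
H(x)=\E\,\exc_r(\ell x),\qquad \Psi(x)=DK\epsilon+D\sum_{z\in S}c(z)\,x(z)^{1+\lambda},\qquad c(z)=L\,(Kb(z))^{-\lambda}.
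\]
We show by induction on $|S|$ that $H\le\Psi$ on $B(r)$ for all such $S$ and $r$. The lemma is the case $r=r_0$, $x=b$.

If $D=0$ then $x=0$ and both sides vanish. So assume $D\ge1$; this is where we use that ranks are integers. If a nonempty proper subset $U$ of $S$ is tight for some $y\in B(r)$, then \eqref{split} and the induction hypothesis give
\begin{align}
H(y)\le DK\epsilon+r(U)\sum_{z\in U}c(z)y(z)^{1+\lambda}+(D-r(U))\sum_{z\in S\setminus U}c(z)y(z)^{1+\lambda}. \label{face}
\end{align}

Let $x$ maximize the continuous function $H-\Psi$ on the compact set $B(r)$. It suffices to show $H(x)\le\Psi(x)$. If some nonempty proper subset is tight for $x$, this follows from \eqref{face}. So assume that $x(U)<r(U)$ for all nonempty proper $U$, and let
\[
\Theta=\{\theta\in[a,L]^S:\ (\theta x)(S)=D\}.
\]

{\it Case 1: $\theta x\in B(r)$ for every $\theta\in\Theta$.} This includes the base case $|S|=1$. If $(\ell x)(S)\le D$, we can raise entries of $\ell$ to reach some $\theta\in\Theta$, and so $\exc_r(\ell x)=0$. Otherwise we can lower entries of $\ell$ to reach some $\theta\in\Theta$. Then, for every $A$,
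\[
(\ell x)(A)-r(A)\le((\ell-\theta)x)(A)\le(\ell x)(S)-D.
\]
Either way, $\exc_r(\ell x)\le\big(\sum_zx(z)(\ell(z)-1)\big)_+$. Write $x=\min(x,Kb)+(x-Kb)_+$. The first part equals $Kb\varphi$ with $\varphi$ valued in $[0,1]$, so it contributes at most $K\epsilon$ in expectation. The second part is at most $x\,(x/(Kb))^\lambda$ entrywise, and $\ell-1\le L$. Therefore
\[
H(x)\le K\epsilon+\sum_{z\in S}c(z)x(z)^{1+\lambda}\le\Psi(x).
\]

{\it Case 2: $\theta x\notin B(r)$ for some $\theta\in\Theta$.} Here $|S|\ge2$, and $x>0$ because no set $S\setminus\{z\}$ is tight. Shrink $\Theta$ towards the all-ones vector by setting
\[
\Theta_t=\{\theta\in[1-t+ta,\ 1-t+tL]^S:\ (\theta x)(S)=D\}.
\]
Let $t$ be the largest value for which $\theta x\in B(r)$ for all $\theta\in\Theta_t$. Then $0<t<1$, and there are $\theta\in\Theta_t$ and a nonempty proper $U$ with $(\theta x)(U)=r(U)$. Replace $\theta$ by its $x$-weighted average on $U$, and likewise on $S\setminus U$. This keeps $\theta$ in $\Theta_t$ and does not change $(\theta x)(U)$. So $x^+=\theta x$ lies in $B(r)$, and $U$ is tight for it.

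Put $p=x(U)/D$ and $u=r(U)/D$. Then $\theta$ equals $u/p\le L$ on $U$ and $(1-u)/(1-p)\ge a$ on $S\setminus U$, and $0<p<u<1$. Applying \eqref{face} to $x^+$ and then Lemma \ref{numeric}, we get
\begin{align}
H(x^+)\le DK\epsilon+D\sum_{z\in S}c(z)x(z)^{1+\lambda}\big(1+(1+\lambda)(\theta(z)-1)\big)=\Psi(x)+\partial, \label{tangent}
\end{align}
where $\partial=\nabla\Psi(x)\cdot(x^+-x)$.

No nonempty proper set is tight for $x$, so $x^s=x-s(x^+-x)$ lies in $B(r)$ for small $s>0$. Convexity of $H$ and maximality of $x$ give, respectively,
\begin{align*}
(1+s)H(x)&\le H(x^s)+sH(x^+),\\
H(x^s)&\le H(x)+\Psi(x^s)-\Psi(x)=H(x)-s\partial+o(s).
\end{align*}
Combining these and letting $s\to0$ yields $H(x)\le H(x^+)-\partial$. By \eqref{tangent}, $H(x)\le\Psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
We use Edmonds' min-max theorem \cite{edmonds}: for every rank function $r$ on $\Z$ and every nonnegative $\nu\in\mR^\Z$,
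\[
\min_{A}\{r(A)+\nu(\Z\setminus A)\}=\max\{x(\Z):\ 0\le x\le\nu,\ x(A)\le r(A)\text{ for all }A\}.
\]
Let $x$ attain the maximum for $\nu=mQ$, so that $x(\Z)=\RR_m(Q)\le m$. Let $\ell=P/Q$ on the support of $Q$ and $\ell=1$ elsewhere. Since $\ell x\le mP$,
\begin{align}
\RR_m(P)\ge\min_A\{r(A)+(\ell x)(\Z\setminus A)\}=(\ell x)(\Z)-\exc_r(\ell x). \label{dual}
\end{align}
For $\varphi$ valued in $[0,1]$ we have $x\varphi=mQ\varphi'$ with $\varphi'$ valued in $[0,1]$, and so
\begin{align}
\E\Big|\sum_zx(z)\varphi(z)(\ell(z)-1)\Big|\le m\kappa. \label{avg}
\end{align}

To turn $x$ into a base, let $D_0=\lceil x(\Z)\rceil\le2m$ and add one element $*$. Set $r_0(A)=\min(r(A),D_0)$ if $*\notin A$, and $r_0(A)=D_0$ otherwise. This is a rank function. Let $b=x$ on $\Z$, $b(*)=D_0-x(\Z)$ and $\ell(*)=1$. Then $b\in B(r_0)$ and $\exc_r(\ell x)\le\exc_{r_0}(\ell b)$. By \eqref{dual}, \eqref{avg} and Lemma \ref{key},
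\[
\E\,(\RR_m(Q)-\RR_m(P))_+\le m\kappa+2m^2K\kappa+4m^2LK^{-\lambda}.
\]
In the other direction, $\RR_m(P)\le\cost_P(A_Q)\le\RR_m(Q)+m|P(A_Q)-Q(A_Q)|$. It follows that
\[
\err(P)\le(\RR_m(Q)-\RR_m(P))_++m|P(A_Q)-Q(A_Q)|.
\]
Hence $\E\,\err(P)\le4m^2(K\kappa+LK^{-\lambda})$ for all $K\ge1$. If $0<\kappa\le1$, the choice $K=\kappa^{-1/2}$ gives $8Lm^2\kappa^{\lambda/2}$, as claimed. If $\kappa=0$, let $K\to\infty$. If $\kappa>1$, use $\err(P)\le2m$.
\end{proof}

\subsection{The effect of collisions}

\begin{lemma}\label{collide}
Let $f$ be a random function and $h$ a fixed function from $\X$ to $[-\beta,\beta]$, and let
\[
\kappa_0=\max_{\varphi:\X\to[-1,1]}\E|\langle\varphi,f-h\rangle|.
\]
Consider a rank query of budget $M$ whose source has weight $w$, and let $W=2\ln(M)/\eta$.
\begin{enumerate}
\item[(a)] If $w>W$, then an exact answer for $h$ is valid for every $f$.
\item[(b)] If $w\le W$, then $\E|P_f^\mu\varphi-P_h^\mu\varphi|\le\Gamma\kappa_0$ for all $\varphi$ valued in $[-1,1]$, where $\Gamma=M^{5/\eta+3\ln\ln M}$. If $w=1$, this holds with $\Gamma=1$.
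\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=(\varphi(\cdot,1)-\varphi(\cdot,-1))/2$, which is valued in $[-1,1]$. Then
\begin{align}
P_f^\mu\varphi-P_h^\mu\varphi=\E_\mu\Big[\psi\cdot\Big(\prod_{i=1}^wf(X_i)-\prod_{i=1}^wh(X_i)\Big)\Big]. \label{diff}
\end{align}
This settles the case $w=1$. It also shows that the total variation distance between the two laws is at most $\beta^w$. If $w>W$ then $\beta^w\le M^{-4}$, so all costs differ by at most $M^{-3}$, and (a) follows.

For (b), let $g=(f-h)/2$, which is valued in $[-1,1]$. For a nonempty set $I$ of leaves below a node $v$, let $g_I=\prod_{i\in I}g(X_i)$ and
\[
\kappa_v(I)=\max_{|\psi|\le1}\E_f\big|\E_{\mu_v}[\psi\,g_I]\big|.
\]
We claim that $\kappa_v(I)\le M^{1+2\log_2|I|}\kappa_0$, and use induction on $|I|$. Let $u$ be the lowest common ancestor of $I$. Replacing $\psi$ by its conditional expectation given the leaves below $u$, and using condition 3 of Definition \ref{source}, we get $\kappa_v(I)\le M\kappa_u(I)$. If $|I|=1$, then $u$ is a leaf and $\kappa_u(I)\le\kappa_0$.

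Otherwise the children $u',u''$ of $u$ split $I$ into nonempty parts $I',I''$, say with $|I'|\le|I|/2$. By condition 2, $\psi\mu_u=M\psi'\,(\mu_{u'}\otimes\mu_{u''})$ for a function $\psi'$ with $|\psi'|\le1$ that does not depend on $f$. Since $|g_{I''}|\le1$,
\[
\E_f\big|\E_{\mu_u}[\psi\,g_I]\big|\le M\,\E_{X''\sim\mu_{u''}}\E_f\big|\E_{\mu_{u'}}[\psi'(\cdot,X'')\,g_{I'}]\big|\le M\kappa_{u'}(I').
\]
Thus $\kappa_v(I)\le M^2\kappa_{u'}(I')$, which proves the claim.

Now substitute $f=h+2g$ in \eqref{diff} and expand. The fixed factors $h(X_i)$ can be absorbed in $\psi$, so
\[
\E|P_f^\mu\varphi-P_h^\mu\varphi|\le\sum_{I\ne\emptyset}2^{|I|}M^{1+2\log_2|I|}\kappa_0\le3^WM^{1+2\log_2W}\kappa_0.
\]
Finally, $3^W\le M^{2.2/\eta}$ and
\[
1+2\log_2W=3+2\log_2(1/\eta)+2\log_2\ln M\le2.8/\eta+3\ln\ln M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{simulation}}

If $w>W$, return an exact answer for $h=0$, which is valid by Lemma \ref{collide}(a). So assume $w\le W$. For each $h:\X\to[-\beta,\beta]$ fix an exact answer, and let $\mathrm{Bad}(h)$ be the set of $f:\X\to[-\beta,\beta]$ for which it is not valid. Put
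\[
\gamma=\frac{\eta}{2\ln(e/\eta)},\qquad \tau=\frac1\Gamma\Big(\frac{\eta}{8M^3}\Big)^{1/\gamma}.
\]

Both labels have conditional probability at least $\eta$ under $P_f^\mu$ and $P_h^\mu$, so $\eta P_h^\mu\le P_f^\mu\le P_h^\mu/\eta$. For any finitely supported law of $f$ on $\mathrm{Bad}(h)$, Theorem \ref{stability} and Lemma \ref{collide}(b) give
\[
1/M\le(8/\eta)M^2(\Gamma\kappa_0)^\gamma,\qquad\text{that is,}\qquad\kappa_0\ge\tau.
\]
By convexity, the maximum defining $\kappa_0$ is attained on the finite set $\{\pm1\}^\X$. Apply the minimax theorem to each finite subset of $\mathrm{Bad}(h)$, and then use compactness. This gives a distribution $\mathcal D_h$ on $\{\pm1\}^\X$ such that $\E_{\varphi\sim\mathcal D_h}|\langle\varphi,f-h\rangle|\ge\tau$ for every $f\in\mathrm{Bad}(h)$. Since $|\langle\varphi,f-h\rangle|\le2$,
\begin{align}
\pp_{\varphi\sim\mathcal D_h}\{|\langle\varphi,f-h\rangle|\ge\tau/2\}\ge\tau/4\qquad\text{for all }f\in\mathrm{Bad}(h). \label{detect}
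\end{align}

The simulation starts at $h=0$ and proceeds in rounds. Let $R=16/\tau^2+1$. In each round, draw $\lceil(4/\tau)\ln(R/\delta)\rceil$ functions $\varphi$ from $\mathcal D_h$, and estimate each $\langle\varphi,f\rangle=\E[Y\varphi(X)]$ with tolerance $\tau/8$.
\begin{itemize}
\item If some estimate differs from $\langle\varphi,h\rangle$ by at least $3\tau/8$, then $\langle\varphi,f-h\rangle\ge\tau/4$ after a known change of sign of $\varphi$. Replace $h$ by $h+\tau\varphi/4$, clipped to $[-\beta,\beta]$.
\item Otherwise, return the exact answer for $h$.
\end{itemize}
Each update decreases $\langle f-h,f-h\rangle$ by at least $\tau^2/16$, and this quantity starts at no more than $1$. So there are at most $R$ rounds. By \eqref{detect}, each round returns an invalid answer with probability at most $\delta/R$. The number of queries is $O(\tau^{-3}\ln(R/\delta))$, which gives the stated bounds. \qed

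\subsection{Proof of Theorem \ref{lower}}

For $\varphi:\X\to[-1,1]$, the Cauchy--Schwarz inequality gives, as in \cite{AS},
\begin{align}
\big(\E_F|\langle\varphi,F\rangle|\big)^2\le\E_{X,X'}\big[\varphi(X)\varphi(X')\,\E_FF(X)F(X')\big]\le\CP^{1/2}. \label{cpbound}
\end{align}
Take $f=\beta F$ and $h=0$, so that $\kappa_0\le\CP^{1/4}$. Fix a query that does not depend on $F$. If $w>W$, the exact junk answer is always valid. Otherwise apply Theorem \ref{stability} with $Q=P_0^\mu$, $a=2\eta$ and $L=2$. The exponent is $\eta/(1+\ln2)\ge\eta/2$, and $\kappa\le1$ by \eqref{diff}. With Lemma \ref{collide}(b),
\begin{align}
\E\,\err(P_{\beta F}^\mu)\le16m^2\,\Gamma^{\eta/2}\,\CP^{\eta/8}. \label{junk}
\end{align}
For weight one this proves \eqref{informal}. By Markov's inequality, the junk answer is invalid with probability at most $16M^3\Gamma^{\eta/2}\CP^{\eta/8}$.

Let the oracle give a fixed exact junk answer whenever it is valid, and any valid answer otherwise. Condition on the learner's randomness. If it receives only junk answers, its $T$ queries and its output $\hat F_\star$ do not depend on $F$. A union bound over these queries shows that $\hat F=\hat F_\star$ except with probability $16TM^3\Gamma^{\eta/2}\CP^{\eta/8}$. By \eqref{cpbound}, $\hat F_\star$ has accuracy at most $1/2+\CP^{1/4}/2$. The theorem follows because $M^3\Gamma^{\eta/2}\le M^{6+2\eta\ln\ln M}$, and $\Gamma=1$ for weight one. \qed

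\subsection{Proofs of Corollaries \ref{empirical} and \ref{interpolation}}

\begin{lemma}\label{unique}
Let $0<\epsilon<1$, and suppose that a closed set $A$ minimizes $\cost_P$ at both scales $(1-\epsilon)m$ and $(1+\epsilon)m$. Then $A$ is the only closed set whose cost at scale $m$ is less than $\RR_m(P)+\epsilon/(1+\epsilon)$.
\end{lemma}
\begin{proof}
By averaging, $A$ is also a minimizer at scale $m$. For any set $B$, let $k=r(B)-r(A)$ and $d=m(P(A)-P(B))$. The cost of $B$ at scale $m$ exceeds the minimum by $k+d$, and by assumption $k+(1\pm\epsilon)d\ge0$. If $k\ge1$ this gives $k+d\ge\epsilon/(1+\epsilon)$, and if $k\le-1$ it gives $k+d\ge\epsilon/(1-\epsilon)$. So every set below the stated cost has rank $r(A)$.

Let $B$ be such a set. The cost is submodular and $A$ is a minimizer, so $\cost_P(A\cup B)\le\cost_P(B)$. Hence $r(A\cup B)=r(A)=r(B)$. If $B$ is closed, this forces $B=A$.
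\end{proof}

\begin{proof}[Proof of Corollary \ref{empirical}]
Fix $F$. The map $m\mapsto\RR_m(P_{\beta F})$ is concave and piecewise linear. The intercepts of its pieces on $(0,4m_0)$ are distinct integers in $[0,4m_0]$, so it has at most $4m_0$ breakpoints there. Let $\epsilon=2/M$. A given breakpoint lies between $(1-\epsilon)m$ and $(1+\epsilon)m$ with probability at most $4\epsilon$. So, except with probability $32m_0/M$, Lemma \ref{unique} applies. Since $1/M<\epsilon/(1+\epsilon)$, only one closed set is then within $1/M$ of the minimum. The set $\hat A$ has this property except with probability $\delta$, by Theorem \ref{implement}. The set $A_\star$ has it except with probability $16M^3\CP^{\eta/8}$, by \eqref{junk}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{interpolation}]
Let $r(A)=\dim\spn\Phi(A)$ and $m=N$. The left side is the expected cost of the graph of $F$, so it is at least $\E_F\RR_N(P_{\beta F})$. For every $A$, the rank of $Z_1,\dots,Z_N$ is at most $r(A)$ plus the number of $Z_i$ outside $A$. So its expectation is at most $\RR_N(P_0)$. Now apply \eqref{informal}.
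\end{proof}

\section{Proofs of positive results}

\subsection{Proof of Theorem \ref{implement}}

The empty set has cost $m$, so for any distribution all minimizers have rank at most $M$. The closed sets of rank at most $M$ have VC dimension at most $M$. Indeed, if they shatter $z_1,\dots,z_d$, then no $z_j$ lies in the closure of the others, so these points have rank at least $d$; and they all lie in one set of rank at most $M$.

The VC uniform convergence theorem \cite{AB} states that $O((d+\ln(1/\delta))/\epsilon^2)$ samples estimate the probabilities of all sets in a class of VC dimension $d$ within $\epsilon$, with probability at least $1-\delta$. With $\epsilon=1/(2M^2)$, the true and empirical costs of all the above sets differ by at most $1/(2M)$. An exact answer for $\hat P$ is then valid.

To compute one, minimize the submodular function $\cost_{\hat P}$ over the subsets of the observed points, which takes polynomial time \cite{GLS}. The minimizer generates the required closed set. \qed

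\subsection{Proof of Theorem \ref{upper}}

(a) Identify examples with points of $\Z=\mF_2^{n+1}$. The graph of the parity is a linear hyperplane $G$. The distribution is uniform on $G$ and uniform on its complement, which has mass $\eta$. Let $d=\lceil4\eta(n+1)\rceil\le n+1$, and let $\Phi(z)$ list the values at $z$ of all $D$ multilinear monomials of degree at most $d$. Then $r(A)$ is the dimension of the space of polynomials of degree at most $d$ restricted to $A$. In particular $r$ is invariant under affine bijections, and $G$ is closed.

We have $r(G)=r(\Z\setminus G)=D-c$, where $c$ counts the monomials that contain a given variable. Since $\binom{n+1}{j}\ge\binom{n+1}{d-j}$ for $d/2\le j\le d$, the average degree of a monomial is at least $d/2$. Hence $c\ge dD/(2(n+1))\ge2\eta D$.

The minimizers of a submodular function are closed under intersection. The smallest minimizer of the cost is therefore invariant under translations by $G$, so it is one of $\emptyset$, $G$, $\Z\setminus G$ and $\Z$. Their costs are
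\[
m,\qquad D-c+\eta m,\qquad D-c+(1-\eta)m,\qquad D.
\]
For every $m\in[D,2D]$ the second is the least, so $G$ is a minimizer. Apply Lemma \ref{unique} with $m=3D/2$ and $\epsilon=1/3$. It shows that $G$ is the only valid answer at budget $M=3D$. Finally,
\[
D\le\big(e(n+1)/d\big)^d\le e(n+1)\big(e/(4\eta)\big)^{4\eta(n+1)}.
\]

(b) This is the construction of \cite{BKW}. Let $F(x)=(-1)^{s\cdot x}$ on $\mF_2^n$, with $n\ge2$, and fix a coordinate $i$. Split the other coordinates into $k=\lceil\frac12\log_2n\rceil$ blocks of size at most $b=\lceil n/k\rceil$. Let $\mu_0=P_\X$. Let $\mu_j$ be the law of two independent tuples from $\mu_{j-1}$, conditioned on their sums agreeing on block $j$.

By induction, the sum of a tuple from $\mu_j$ is uniform among the vectors that vanish on the first $j$ blocks. The conditioning event has probability at least $2^{-b}$ and is independent of each of the two tuples, so the marginals are preserved. We thus get a source of weight $w=2^k\le2\sqrt n$ for any budget $M\ge2^b$.

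At the root, the sum is $0$ or the unit vector $e_i$, with equal probability. The event that the sum is $e_i$ and the label is $+1$ has probability $(1+(-1)^{s_i}\beta^w)/4$. One query therefore reveals $s_i$ if $M>4\beta^{-w}$. As $\beta\ge1/2$, a budget of $2^{O(n/\log n)}$ suffices. \qed

\end{document}
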